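# MANY REPLICAS, ONE PARTICLE: THE EXACT EFFICIENCY OF REPLICA EXCHANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Swapping lowers the asymptotic variance of the cold replica and raises its large-deviation rate. These facts do not say how large the gain can be, or whether it pays for the extra replicas. We answer both questions for every positive target on a finite space. At a fixed budget of local updates, we compute the optimal asymptotic variance and the optimal large-deviation rate of replica exchange. The optimization covers the number of replicas, their temperatures, their update rates, and target-preserving exchange rules, reversible or not. Classical Metropolis swaps approach both optima. The variance formula rests on a one-particle law. Let $\varepsilon$ be the energy range times the spacing of the inverse temperatures. Every cold-replica asymptotic variance is within a factor $e^{2\varepsilon}$ of its counterpart for a single particle moving in state and temperature. The spectral gap of the whole system is within a factor $\exp\{O(\varepsilon^{1/4}+\varepsilon)\}$ of its counterpart. These bounds are uniform over targets and reversible local samplers, and they need no mode decomposition or mixing-time assumption.

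## 1 INTRODUCTION

Local Markov chains for a target $\pi(x)\propto e^{U(x)}$ can remain in one mode for a very long time. Parallel tempering (PT), or replica exchange, runs copies at several temperatures and lets them trade states (Geyer, 1991). Its analysis is difficult because the replicas form an interacting system whose state space grows exponentially with their number.

Anonymous (2027) coupled PT with discrete Langevin samplers by making the limiting local dynamics reversible. For two replicas, they proved that swaps strictly improve the asymptotic variance and large-deviation rate of the cold replica, and they bounded the spectral gap under a mode decomposition. These guarantees are one-sided, and they do not charge for the hot replica. We therefore ask: *How much can swapping achieve for a given number of local updates?* We make three contributions.

1) We give exact variational formulas for the best asymptotic variance and the best large-deviation rate at fixed cost (Theorems 6 and 8). The first yields a necessary and sufficient condition for PT to beat a single chain.

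2) We reduce the autocorrelations of the cold replica to a one-particle problem (Theorem 2). For energies of range $O(d)$, the relative error with $K\gg d$ replicas is $O(d/K)$, and this order is optimal.

3) We prove that the spectral gap of PT is asymptotically equal to the one-particle gap, uniformly over all targets (Theorem 4).

### 1.1 Related work

**Efficiency and Tuning.** Standard rules for choosing temperatures assume fast local equilibration (Atchadé et al., 2011; Syed et al., 2022) or use diffusion heuristics (Katzgraber et al., 2006). Dupuis et al. (2012) identify infinite swapping as optimal for the large-deviation rate on a given ladder; their rate function still involves all replicas. Closest to our variance formulas are Rosta & Hummer (2009; 2010). In a two-state kinetic model with fast exchange, they found that PT and simulated tempering are equally efficient, with efficiency set by the transition flux averaged over temperatures. We establish this picture for arbitrary finite landscapes.

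**Spectral Gaps.** Zheng (2003) showed that rapid mixing of PT implies rapid mixing of simulated tempering. Bhatnagar & Randall (2015) record the converse as unknown. Theorem 4 gives it for uniform ladders with $\Omega(d)$ levels and also identifies the leading constant. Earlier lower bounds raise a mode-persistence ratio to a power linear in the number of modes (Woodard et al., 2009) or logarithmic in $K$ (Lee & Shen, 2023), or lose a constant factor per level (Rudzis, 2026). Equality of many-particle and one-particle gaps is Aldous' phenomenon, proved for the interchange process by Caputo et al. (2010); see Caputo et al. (2026) for other exchange models. In PT, swap rates depend on the states, so a tagged particle is not Markov.

## 2 MOTIVATION: WHAT SWAPS CANNOT CHANGE

Let $\mathcal X$ be finite, $\pi_\beta\propto e^{\beta U}$, $\pi=\pi_1$, and $M=\max U-\min U>0$. On a connected graph over $\mathcal X$, the limiting generators $Q^\beta$ of A-DULA and AV-DULA (Anonymous, 2027) have edge fluxes
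$$\pi_\beta(x)Q^\beta(x,y)=\frac{\pi_\beta(x)\pi_\beta(y)}{\pi_\beta(x)+\pi_\beta(y)}\qquad\text{and}\qquad \pi_\beta(x)Q^\beta(x,y)=\pi_\beta(x)+\pi_\beta(y),$$
respectively. Fix either family and let $\mathcal E^\beta(g)=-\pi_\beta(gQ^\beta g)$. Since $\pi_\beta\le e^{M|\beta-\beta'|}\pi_{\beta'}$,
$$\mathcal E^\beta(g)\le e^{M|\beta-\beta'|}\,\mathcal E^{\beta'}(g).\tag{1}$$
We use only irreducibility, reversibility and (1), so Metropolis rates are also covered.

A **scheme** consists of:

- inverse temperatures $\beta_1=1$ and $\beta_2,\dots,\beta_K\in[0,1]$, with joint target $\Pi=\bigotimes_k\pi_{\beta_k}$;
- update rates $\theta_k\ge0$ with $\sum_k\theta_k=1$, so that replica $k$ moves with generator $\theta_kQ^{\beta_k}$;
- an exchange generator $\mathcal S$ whose jumps permute the replicas and may update a finite memory. It must preserve $\Pi\otimes\varsigma$ for some law $\varsigma$ of the memory.

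We require the joint process to be irreducible. All schemes spend the same total rate on local updates. Swaps use stored energies and are not charged. The definition includes all-pairs swaps and non-reversible even–odd swaps at Poisson times.

Throughout, $f$ is an observable with $\pi(f)=0$. We write $\mathrm{AVar}(f)=\lim_{T\to\infty}T^{-1}\mathrm{Var}\int_0^Tf(X^{(1)}_t)\,dt$, and $J$ denotes the large-deviation rate function of the cold empirical measure. For a distribution $\mu$, set
$$\mu^\beta\propto\mu\,e^{(\beta-1)U},\qquad I_\beta(\mu)=\mathcal E^\beta\Big(\sqrt{\mu^\beta/\pi_\beta}\Big).$$

Anonymous (2027, Appendix D.2) observed that swaps leave symmetric observables unchanged, and deduced that swaps cannot repair a biased joint law. The same observation limits their speed.

**Proposition 1.** *For every scheme, every nonconstant $g:\mathcal X\to\mathbb R$ and every distribution $\mu$,*
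$$\mathrm{AVar}(f)\ge\frac{2\,\pi(fg)^2}{\sum_k\theta_k\mathcal E^{\beta_k}(g)},\qquad J(\mu)\le\sum_k\theta_kI_{\beta_k}(\mu).$$

We will show that this obstruction, together with convexity of $J$, is the only one.

## 3 REPLICA EXCHANGE AS ONE PARTICLE

### 3.1 The One-Particle Problem

Consider the uniform ladder $\beta_k=1-(k-1)\delta$, $1\le k\le K$, and put
$$\varepsilon=\delta M,\qquad \pi_k=\pi_{\beta_k}.$$
Replica $k$ moves with an arbitrary $\pi_k$-reversible generator $Q_k$, whose Dirichlet form is $\mathcal E_k$. We assume only that $\sum_kQ_k$ is irreducible, so some $Q_k$ may vanish. Metropolis-adjusted discrete Langevin kernels of any step size, applied at Poisson times, are included.

Each adjacent pair attempts a classical Metropolis swap at rate $a>0$. Let $\lambda$ be the spectral gap of the joint process, and define
$$C_f(s)=\int_0^\infty e^{-st}\,\mathbb E_\Pi\big[f(X^{(1)}_0)f(X^{(1)}_t)\big]\,dt,\qquad s\ge0.$$
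Thus $\mathrm{AVar}(f)=2C_f(0)$.

For $g=(g_1,\dots,g_K)$ with $g_k:\mathcal X\to\mathbb R$, let
$$\mathcal V(g)=\sum_k\mathrm{Var}_{\pi_k}(g_k),\qquad \mathcal D(g)=\sum_k\mathcal E_k(g_k)+a\sum_{k<K}\sum_x\min\{\pi_k(x),\pi_{k+1}(x)\}\big(g_k(x)-g_{k+1}(x)\big)^2.$$
The one-particle quantities are
$$C_f^*(s)=\sup_g\big\{2\pi(fg_1)-s\mathcal V(g)-\mathcal D(g)\big\},\qquad \lambda_*=\inf_{\mathcal V(g)>0}\frac{\mathcal D(g)}{\mathcal V(g)}.$$

Here $\mathcal D/K$ is the Dirichlet form of simulated tempering with exact normalizing constants. The number $2C_f^*(0)$ is the asymptotic variance of $f(x)\mathbf 1_{\{k=1\}}$ summed over $K$ independent such chains. The number $\lambda_*$ discards fluctuations of the temperature index alone, and it is at least the gap of simulated tempering.

### 3.2 Cold-Replica Correlations and the Spectral Gap

**Theorem 2.** *For every $f$ and every $s\ge0$,*
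$$C_f^*(s)\le C_f(s)\le e^{2\varepsilon}C_f^*(s).$$

A ladder spanning $[0,1]$ has $\varepsilon=M/(K-1)$. Once $K\gg M$, PT matches $K$ independent, ideally weighted tempering chains without using any normalizing constant. The condition on $K$ cannot be weakened, even when $\sqrt M$ levels already give good swap acceptance.

**Proposition 3.** *Let $K\ge3$, $\delta=1/(K-1)$, and $U(x,c)=\sum_ix_i$ on $\{0,1\}^d\times\{1,\dots,n\}$. For large $n$, there are $Q_1,\dots,Q_K$, $a$ and $f\neq0$ with $C_f(0)\ge e^{\varepsilon/10}C_f^*(0)$.*

The spectral gap is harder to control. It also reflects collective modes and rare configurations in which many replicas block one another. Neither produces a slower time scale.

**Theorem 4.** *There is a universal constant $C$ such that*
$$e^{-C(\varepsilon^{1/4}+\varepsilon)}\,\lambda_*\le\lambda\le\lambda_*.$$

The error is multiplicative, so the theorem remains informative when $\lambda_*$ is exponentially small.

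**Multimodal Spectral Analysis.** Partition $\mathcal X$ into modes $A_i$. Let $\lambda_{\rm in}$ be the smallest gap of any $Q_k$ restricted to any mode. Let $\lambda_{\rm hot}$ be the gap of $Q_K$, and let $\gamma=\min_{i,\,k\le l}\pi_l(A_i)/\pi_k(A_i)$.

**Corollary 5.** *For universal $c,C>0$, we have $\lambda\ge c\,e^{-C\varepsilon}\gamma K^{-2}\min\{\lambda_{\rm in},\lambda_{\rm hot},a\}$.*

This bound is linear in $\gamma$ and has no factor for the number of modes. It needs no overlap between the coldest and hottest levels.

## 4 THE BEST POSSIBLE REPLICA EXCHANGE

### 4.1 Asymptotic Variance

We return to the schemes of Section 2. Let $R$ bound the exit rates of all $Q^\beta$, and define
$$\|f\|_*=\sup\big\{\pi(fg):\ \mathcal E^\beta(g)\le1\ \text{ for all }\beta\in[0,1]\big\}.$$

**Theorem 6.** *For every $f$,*
$$\inf_{\rm schemes}\mathrm{AVar}(f)=2\|f\|_*^2.$$
*Moreover, on the uniform ladder with $\delta=1/(K-1)$ and classical swaps at rate $a$, some choice of update rates gives*
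$$\mathrm{AVar}(f)\le2e^{3\varepsilon}\Big[\big(1+\sqrt{2RK/a}\,\big)\|f\|_*+\sqrt{K/a}\,\|f\|_{L^2(\pi)}\Big]^2.\tag{2}$$

For $0<\eta\le1$, a uniform ladder with $O(1+M/\eta)$ levels and fast classical swaps is therefore within $1+\eta$ of every competing scheme. Only the update rates need tuning. That is a linear optimal-design problem, and the duality used to solve it is that of Elfving (1952). Replicas assigned $\theta_k=0$ serve only as storage.

**Corollary 7.** *(i) Let $u$ solve the cold Poisson equation $-Q^1u=f$. Some scheme has smaller asymptotic variance than the single cold chain if and only if $\mathcal E^\beta(u)>\mathcal E^1(u)$ for some $\beta\in[0,1]$.*

*(ii) Let $A$ be a connected component of $\{U>u_0\}$, let $u_1>u_0$, and take $f=\mathbf 1_A-\pi(A)$. Every scheme satisfies*
$$\mathrm{AVar}(f)\ge2\,\pi(A\cap\{U\ge u_1\})^2\,\pi(A^c)^2\,\frac{(u_1-u_0)^2}{\max_\beta\mathcal E^\beta(U)}.$$

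For the A-DULA generator on $\{0,1\}^d$ with bounded energy differences, $\mathcal E^\beta(U)=O(d)$. A barrier of order $d$ between modes of constant mass thus costs $\Omega(d)$ sweeps per effective sample, whatever the ladder or exchange rule.

### 4.2 Large Deviations

Write $\operatorname{conv}$ for the largest convex minorant of a function on distributions.

**Theorem 8.** *For every distribution $\mu$,*
$$\sup_{\rm schemes}J(\mu)=\sup_\theta\ \operatorname{conv}\Big[\int_0^1I_\beta\,\theta(d\beta)\Big](\mu),$$
*where $\theta$ ranges over probability measures on $[0,1]$. Schemes with classical swaps approach the supremum.*

Under fast exchange, a persistent error $\mu$ in the cold replica forces the matching error $\mu^\beta$ at every temperature. Each moving replica contributes its own cost of sustaining that error.

## 5 CONCLUSION

We determined the best variance and large-deviation rate available to replica exchange, and showed that fine ladders obey a one-particle law. The results concern continuous time, and the cost model counts local updates only. We do not give an algorithm for finding the optimal rates, and Theorem 8 comes with no useful bound on the number of replicas. We do not claim that the exponent $1/4$ in Theorem 4 is sharp.

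## A PROOFS AND SUPPORTING RESULTS

### A.1 Preliminaries

Constants $c,C$ are universal and may change between lines. Unmarked expectations and norms refer to $\Pi$. We write $\mathbb E_k$ and $\mathrm{Var}_k$ for the mean and variance over $x_k$ alone, $\nabla_k=\mathrm{Id}-\mathbb E_k$, and $F(\mathbf x)=f(x_1)$.

**Product measures.** Decompose $G=\sum_nG_n$ by degree in the orthogonal decomposition of Efron & Stein (1981). Then $\sum_k\|\nabla_kG\|^2=\sum_nn\|G_n\|^2$ and $\sum_k\|\mathbb E[\nabla_kG\mid x_k]\|^2=\|G_1\|^2$. Hence
$$\mathrm{Var}\,G\le\sum_k\|\nabla_kG\|^2,\qquad 2\,\mathrm{Var}\,G\le\sum_k\|\nabla_kG\|^2+\sum_k\|\mathbb E[\nabla_kG\mid x_k]\|^2.\tag{3}$$

**A maximal inequality.** Let $N_0=0,N_1,\dots,N_K$ be random variables and let $u_l\ge0$. Suppose that for all $i\le j\le k$ and $z>0$,
$$\mathbb P(|N_j-N_i|\wedge|N_k-N_j|\ge z)\le z^{-4}\Big(\sum_{i<l\le k}u_l\Big)^2.$$
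Then $\mathbb P(\max_j(|N_j|\wedge|N_K-N_j|)\ge z)\le Cz^{-4}(\sum_lu_l)^2$ (Billingsley, 1999, Theorem 10.1). Integrating gives
$$\mathbb E\max_jN_j^2\le C\sum_lu_l+2\,\mathbb EN_K^2.\tag{4}$$

**Large deviations.** The empirical measure of a finite irreducible generator $L$ has the convex rate function $\mathcal I_L(\zeta)=\sup_{u>0}-\zeta(Lu/u)$ (Donsker & Varadhan, 1975). For any generator, this functional vanishes at invariant laws. For a reversible generator, it equals the Dirichlet form of the square root of the density. The cold rate $J(\mu)$ is its minimum over laws with cold marginal $\mu$, so $J$ is convex.

**Moving one replica.** In the setting of Section 3, let $\iota_k(x,y)$ insert $x$ at position $k$ of $y\in\mathcal X^{K-1}$. Then
$$\Pi(\iota_k(x,y))=\pi_k(x)w_k(y),\qquad w_k(y)=\prod_{j<k}\pi_j(y_j)\prod_{j\ge k}\pi_{j+1}(y_j).$$
Let $\tau_k$ exchange positions $k$ and $k+1$. For $G:\mathcal X^K\to\mathbb R$, put $g^y_k=G(\iota_k(\cdot,y))$ and $D_k=G-G\circ\tau_k$. Then $g_k^y-g^y_{k+1}=D_k(\iota_k(\cdot,y))$. The joint Dirichlet form is
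$$\mathcal E(G)=\sum_k\sum_yw_k(y)\mathcal E_k(g_k^y)+a\sum_{k<K}B_k,\qquad B_k=\frac12\sum_{\mathbf x}\min\{\Pi(\mathbf x),\Pi(\tau_k\mathbf x)\}D_k(\mathbf x)^2,$$
and reversibility gives
$$C_f(s)=\sup_G\{2\,\mathbb E[FG]-s\,\mathrm{Var}\,G-\mathcal E(G)\}.\tag{5}$$

Let $\Pi_k$ be $\Pi$ with its $k$th factor replaced by $\pi_{k+1}$. It is $\tau_k$-invariant and at most $e^\varepsilon\Pi$. Therefore
$$\|D_k\|_{\Pi_k}^2\le2e^\varepsilon B_k.\tag{6}$$

### A.2 Proofs Omitted in Section 2

*Proof of Proposition 1.* Write the generator as $L=L_0+\mathcal S$, where the local part $L_0$ has Dirichlet form $\mathcal E_0$. Inner products refer to $\Pi\otimes\varsigma$. Jumps of $\mathcal S$ preserve the multiset of replicas, so the restriction of $\Pi\otimes\varsigma$ to each multiset is $\mathcal S$-invariant. Thus $\langle G,\mathcal Su\rangle=0$ for every symmetric $G(\mathbf x)$ and every $u$.

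Let $-Lu=F$. Then $\mathrm{AVar}(f)=2\langle u,-Lu\rangle\ge2\mathcal E_0(u)$. For $G=\sum_kg(x_k)$,
$$\pi(fg)^2=\langle G,-Lu\rangle^2=\mathcal E_0(G,u)^2\le\mathcal E_0(u)\sum_k\theta_k\mathcal E^{\beta_k}(g).$$
This proves the first bound.

The law $\zeta=\big(\bigotimes_k\mu^{\beta_k}\big)\otimes\varsigma$ has cold marginal $\mu$. Its density is proportional to $\prod_k(\mu/\pi)(x_k)$, which is symmetric, so $\zeta$ is $\mathcal S$-invariant. Hence
$$J(\mu)\le\mathcal I_L(\zeta)\le\mathcal I_{L_0}(\zeta)+\mathcal I_{\mathcal S}(\zeta)=\sum_k\theta_kI_{\beta_k}(\mu).\qquad\square$$

### A.3 Proofs Omitted in Section 3

#### A.3.1 Cold-Replica Correlations

*Proof of Theorem 2.* **Lower bound.** Given $g$, take $G=\sum_kg_k(x_k)$. Fix $k$ and let $\psi=g_k-g_{k+1}$. The kernel
$$\omega(x,z)=\pi_{k+1}(x)\pi_{k+1}(z)\min\Big\{\frac{\pi_k}{\pi_{k+1}}(x),\frac{\pi_k}{\pi_{k+1}}(z)\Big\}$$
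is positive semidefinite, and its row sums are at most $\min\{\pi_k,\pi_{k+1}\}$. Consequently,
$$B_k=\frac12\sum_{x,z}\omega(x,z)(\psi(x)-\psi(z))^2\le\sum_x\min\{\pi_k(x),\pi_{k+1}(x)\}\psi(x)^2.$$
Thus $\mathcal E(G)\le\mathcal D(g)$, while $\mathrm{Var}\,G=\mathcal V(g)$ and $\mathbb E[FG]=\pi(fg_1)$. This proves $C_f\ge C_f^*$, and also $\lambda\le\lambda_*$.

**Upper bound.** Given $G$, average with the same weight at every level:
$$g_k=\sum_yw_1(y)g_k^y=\mathbb E[L_kG\mid x_k=\cdot\,],\qquad L_k=\prod_{j<k}\frac{\pi_{j+1}(x_j)}{\pi_j(x_j)}.$$
Then $\pi(fg_1)=\mathbb E[FG]$. Let $\mathcal Z_k=\sum_xe^{\beta_kU(x)}$, with $\beta_{K+1}=\beta_K-\delta$. Each factor of $L_k$ has second moment at least one, so
$$\mathbb EL_k^2\le\Xi:=\prod_{j<K}\frac{\mathcal Z_j\mathcal Z_{j+2}}{\mathcal Z_{j+1}^2}=\frac{\mathcal Z_1}{\mathcal Z_2}\cdot\frac{\mathcal Z_{K+1}}{\mathcal Z_K}=\pi_2(e^{\delta U})\,\pi_K(e^{-\delta U})\le e^\varepsilon.\tag{7}$$

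*Local terms.* Since $\sum_yw_1^2/w_k=\mathbb EL_k^2$, Cauchy–Schwarz gives $\mathcal E_k(g_k)\le\Xi\sum_yw_k(y)\mathcal E_k(g_k^y)$.

*Swap terms.* We have $\psi:=g_k-g_{k+1}=\mathbb E_{\Pi_k}[L_kD_k\mid x_k=\cdot\,]$. The function $L_kD_k$ is antisymmetric under $\tau_k$, and $L_k$ is independent of $(x_k,x_{k+1})$. Hence
$$\|\psi\|^2_{\pi_{k+1}}=\tfrac12\mathbb E_{\Pi_k}\big[D_kL_k(\psi(x_k)-\psi(x_{k+1}))\big]\le\sqrt{\Xi/2}\;\|D_k\|_{\Pi_k}\|\psi\|_{\pi_{k+1}}.$$
By (6), $\|\psi\|^2_{\pi_{k+1}}\le e^\varepsilon\Xi B_k$.

*Variance.* Put $h_k=g_k-\pi_k(g_k)$. The variables $L_kh_k(x_k)$ are martingale differences, so
$$\mathcal V(g)=\mathrm{Cov}\Big(G,\sum_kL_kh_k(x_k)\Big)\le\sqrt{\mathrm{Var}\,G\cdot\Xi\,\mathcal V(g)}.$$

Altogether, $s\mathcal V(g)+\mathcal D(g)\le e^{2\varepsilon}(s\,\mathrm{Var}\,G+\mathcal E(G))$. Substituting in (5) and rescaling $g$ completes the proof. □

*Proof of Proposition 3.* Call two of the $n$ labels *mobile*. Let $f=\pm1$ on them and $f=0$ elsewhere, and put $p=2/n$. Let $Q_k$ perform three moves:

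(i) at rate $a$, resample $x$ from its $\pi_k$-marginal if the label is mobile;

(ii) only for $k=K$, switch between the two mobile labels at rate $1$;

(iii) at rate $\eta$, resample the whole state from $\pi_k$.

To bound $C_f^*(0)$ from above, drop (iii). By symmetry, we may restrict to functions that are odd in the mobile label and vanish on other labels. On this subspace $\mathcal D$ is positive definite. As $a\to\infty$, the supremum converges to the supremum over functions with $g_k=tf$ for all $k$. That value is $\sup_t(2tp-2t^2p)=p/2$.

The function $\varphi(y)=w_1(y)/w_K(y)\propto\exp(-\delta\sum_jU(y_j))$ is symmetric. If exactly one replica is mobile, let $G$ be its value of $f$ times $\varphi$ of the other replicas. Otherwise let $G=0$. Neither swaps nor move (i) change $G$. With $q=p(1-p)^{K-1}$,
$$\mathbb E[FG]=q\Xi,\qquad\mathcal E(G)=2q\Xi+O(\eta),$$
where the error term does not depend on $a$. By (5), $C_f(0)\ge\mathbb E[FG]^2/\mathcal E(G)$. Hence $\liminf C_f(0)/C_f^*(0)\ge(1-p)^{K-1}\Xi$ as $\eta\to0$ and $a\to\infty$.

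Finally, (7), Jensen's inequality and $\beta_2\ge1/2$ give
$$\log\Xi\ge\delta\big(\pi_2(U)-\pi_K(U)\big)\ge\varepsilon\big((1+e^{-1/2})^{-1}-\tfrac12\big)>\varepsilon/10.$$
Take $n$ large. □

#### A.3.2 Reduction to a Constrained Dynamics

Let $w_*=\min_kw_k$ and define $\rho_k(\iota_k(x,y))=w_*(y)/w_k(y)$. This function lies in $(0,1]$ and does not depend on $x_k$. It measures how freely replica $k$ can travel along the ladder. Put
$$\mathcal N(G)=\sum_k\mathbb E[\rho_k\mathrm{Var}_kG],\qquad\mathcal N_1(G)=\sum_k\|\mathbb E[\rho_k\nabla_kG\mid x_k]\|^2\le\mathcal N(G),$$
and $\kappa=\max_k\|1-\rho_k\|$.

**Lemma 9.** *For every $G$,*
$$\lambda_*\mathcal N(G)\le2\mathcal E(G),\qquad\lambda_*\big(\mathcal N(G)+\mathcal N_1(G)\big)\le2e^\varepsilon(1+\kappa)^2\mathcal E(G).$$

*Proof.* We have $\mathcal N(G)=\sum_yw_*(y)\mathcal V(g^y)$ and $\lambda_*\mathcal V(g^y)\le\mathcal D(g^y)$. The first claim follows from $w_*\le w_k$ and
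$$w_*(y)\min\{\pi_k(x),\pi_{k+1}(x)\}\le\min\{\Pi(\iota_k(x,y)),\Pi(\iota_{k+1}(x,y))\}.$$

For the second claim, note that adding constants to the $g_k$ changes neither $\mathcal V$ nor the local forms. We can choose these constants to center each difference $g_k-g_{k+1}$ under $\pi_{k+1}$. So every $g$ satisfies
$$\lambda_*\mathcal V(g)\le\sum_k\mathcal E_k(g_k)+a\sum_{k<K}\mathrm{Var}_{\pi_{k+1}}(g_k-g_{k+1}).$$
Apply this to each $g^y$ with weight $w_*(y)$. Apply it also to $\bar g=\sum_yw_*(y)g^y$, for which $\mathcal V(\bar g)=\mathcal N_1(G)$, and add the results. Since $\sum_yw_*(y)\le1$, the local terms total at most twice the local part of $\mathcal E(G)$.

For the $k$th swap term, compute under $\Pi_k$. By antisymmetry,
$$b:=\|\mathbb E[D_k\mid x_k]\|=\|\mathbb E[D_k\mid x_{k+1}]\|\le\|D_k\|.$$
The functions $g^y$ contribute at most $\mathbb E\,\mathrm{Var}_kD_k\le\|D_k\|^2-b^2$. The function $\bar g$ contributes at most $\|\mathbb E[\rho_kD_k\mid x_k]\|^2\le(b+\kappa\|D_k\|)^2$. The sum is at most $(1+\kappa)^2\|D_k\|^2$, and (6) applies. □

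All the $\rho_k$ are governed by one random walk. Let $m_k=\pi_k(U)$ and define
$$\xi_k=\delta(U(x_k)-m_k),\qquad S_l=\sum_{k\le l}\xi_k,\qquad Z_l=S_l-\min_{0\le j\le K}S_j,\qquad H=\max_{0\le l\le K}Z_l.$$
Put $\sigma_k^2=\mathbb E\xi_k^2$ and $v=\varepsilon(1+\varepsilon)$. Note that $|\xi_k|\le\varepsilon\le\sqrt v$.

**Lemma 10.** *We have $\rho_k\ge e^{-Z_k-2\varepsilon}$, $\ \sum_k\sigma_k^2\le v$, $\ \|H\|\le4\sqrt v$, and $\kappa\le6\sqrt v$.*

*Proof.* We have $\log(\pi_j/\pi_{j+1})=\delta(U-\bar m_j)$ for some $\bar m_j\in[m_{j+1},m_j]$. Since $\delta(m_1-m_K)\le\varepsilon$,
$$\log\frac{w_l}{w_k}=\sum_{j=k+1}^l\delta(U(x_j)-\bar m_{j-1})\ge S_l-S_k-\varepsilon\qquad(l>k),$$
$$\log\frac{w_l}{w_k}=-\sum_{j=l}^{k-1}\delta(U(x_j)-\bar m_j)\ge S_{l-1}-S_{k-1}-\varepsilon\qquad(l<k).$$
Both bounds are at least $-Z_k-2\varepsilon$.

The function $m(\beta)=\pi_\beta(U)$ satisfies $m'=\mathrm{Var}_{\pi_\beta}U$ and $|m''|\le Mm'$. Therefore
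$$m(\beta_k)-m(\beta_k-\delta)\ge m'(\beta_k)\frac{1-e^{-\varepsilon}}M\ge\frac{\delta m'(\beta_k)}{1+\varepsilon}.$$
The left sides sum to at most $M$, and $\sigma_k^2=\delta^2m'(\beta_k)$. This gives the variance bound. Doob's inequality then bounds $\|H\|$, and $1-\rho_k\le H+2\varepsilon$ bounds $\kappa$. □

Thus PT can effectively resample any replica near the minimum of the walk. Typically every replica is near the minimum. The next lemma shows that the other configurations cannot support a slow mode.

#### A.3.3 Rare Configurations

Fix $r\ge4\sqrt v$, and set $\alpha=\sqrt v/r\le1/4$ and
$$n=e^{4r+2\varepsilon}\mathcal N(G),\qquad\Gamma=r^{-2}\sum_k(\xi_k^2+\sigma_k^2)\mathbf 1_{\{Z_k\le3r\}}.$$
By Lemma 10,
$$\sum_k\mathbb E[\mathbf 1_{\{Z_k\le4r\}}\mathrm{Var}_kG]\le n.\tag{8}$$

**Lemma 11.** *For every $G$,*
$$\mathbb E[G^2\Gamma]\le3\alpha^2(n+\|G\|^2),\qquad\mathbb E[G^2\mathbf 1_{\{H\ge r\}}]\le C\alpha(n+\|G\|^2).$$

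*Proof.* Divide the walk by $r$, so that the threshold is $1$, $|\xi_k|\le\alpha$ and $\sum_k\sigma_k^2\le\alpha^2$. Let $Z_k^\circ$ be $Z_k$ computed with $\xi_k$ replaced by $0$. It does not depend on $x_k$, and it is within $|\xi_k|$ of both $Z_k$ and $Z_{k-1}$.

For the first claim, use
$$\mathbb E_k[G^2\xi_k^2]\le2\alpha^2\mathrm{Var}_kG+2\sigma_k^2\,\mathbb E_kG^2.$$
Multiply by $\mathbf 1_{\{Z_k^\circ\le7/2\}}$, which lies between $\mathbf 1_{\{Z_k\le3\}}$ and $\mathbf 1_{\{Z_k\le4\}}$. Then take expectations, sum over $k$ and apply (8).

For the second claim we use a forward–backward argument in the spirit of Lyons & Zheng (1988).

**An auxiliary process.** Let $\mathbf X_s$ resample coordinate $k$ from $\pi_k$ at rate $c_k=(1-Z_k^\circ)_+$. This process is $\Pi$-reversible. By (8), its Dirichlet form at $G$ is at most $n$.

Put $\Psi(z)=\int_0^z(1-u)_+\,du\in[0,1/2]$. Since $Z_k-Z_{k-1}=\xi_k$,
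$$|c_k\xi_k-\Psi(Z_k)+\Psi(Z_{k-1})|\le\xi_k^2.\tag{9}$$
Run the process for time $t=\alpha$, and define
$$\Delta_l(s)=S_l(s)-S_l(0)+\int_0^s\big[\Psi(Z_l)-\Psi(Z_0)\big]\,du.$$
Call a path *regular* if $|\Delta_l(s)|\le t/10$ for all $l$ and all $s\le t$. As long as these bounds hold, each difference $S_i-S_j$ moves by at most $t/2+t/5\le1/4$. The same is therefore true of each $Z_i=\max_j(S_i-S_j)$.

**Step 1: if $H(\mathbf X_0)\ge1$, the path and its time reversal are not both regular.** Suppose both are. Choose $i,j$ with $Z_i(0)\ge1$ and $Z_j(0)=0$. Throughout $[0,t]$,
$$\Psi(Z_i)-\Psi(Z_j)\ge\Psi(3/4)-\Psi(1/4)=1/4.$$
Add the values of $\Delta_i(t)-\Delta_j(t)$ for the two paths. The increments of $S$ cancel, leaving $2\int_0^t[\Psi(Z_i)-\Psi(Z_j)]\,du\ge t/2$. Regularity bounds the same sum by $4t/10$, a contradiction.

**Step 2: $p(\mathbf x):=\mathbb P_{\mathbf x}(\text{not regular})\le C\Gamma(\mathbf x)/t$.** Let $\Lambda=\{k\ge1:Z_k(0)\le3\}$. For $A\subseteq\Lambda$, define
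$$N_A(s)=\sum_{k\in A}\Big(\xi_k(s)-\xi_k(0)+\int_0^sc_k\xi_k\,du\Big),\qquad q_A=\sum_{k\in A}(\xi_k^2+\sigma_k^2),\qquad Y_A=N_A^2+tq_A.$$
The process $N_A$ is a martingale. The drifts of $N_A^2$ and of $q_A$ are each at most $q_A$, so the drift of $Y_A$ is at most $2Y_A/t$.

For disjoint $A,A'$, the processes $Y_A$ and $Y_{A'}$ have finite variation and no common jumps. Their product therefore has drift at most $4Y_AY_{A'}/t$. Gronwall's inequality gives
$$\mathbb E_{\mathbf x}N_A(t)^2\le e^2tq_A(0),\qquad\mathbb E_{\mathbf x}[N_A(t)^2N_{A'}(t)^2]\le e^4t^2q_A(0)q_{A'}(0).$$
It also gives $\mathbb E_{\mathbf x}q_\Lambda(s)\le e^sq_\Lambda(0)=e^s\Gamma(\mathbf x)$.

Write $N_l=N_{\Lambda\cap[1,l]}$. By Markov's inequality, (4) applies at time $t$ with $u_k=e^2tq_{\{k\}}(0)$ for $k\in\Lambda$ and $u_k=0$ otherwise. Since $\max_l|N_l(s)|$ is a submartingale, Doob's inequality yields
$$\mathbb E_{\mathbf x}\sup_{s\le t}\max_lN_l(s)^2\le Ct\,\Gamma(\mathbf x).$$

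Let $T$ be the infimum of the times at which some $|\Delta_l|$ exceeds $t/10$. Before $T\wedge t$, every $k\notin\Lambda$ has $Z_k>2$, so $c_k=0$ and $\Psi(Z_k)=\Psi(Z_{k-1})$. Almost surely, these coordinates contribute nothing to $\Delta_l$ up to and including time $T\wedge t$. By (9),
$$|\Delta_l(s)|\le|N_l(s)|+\int_0^tq_\Lambda\,du\qquad(s\le T\wedge t).$$
On a path that is not regular, one of the two terms is at least $t/20$ at time $T$, for some $l$. Markov's inequality proves Step 2.

**Conclusion.** Start the process from $\Pi$. By Step 1,
$$\mathbb E[G^2\mathbf 1_{\{H\ge1\}}]\le\mathbb E[G^2p]+\mathbb E[G(\mathbf X_0)^2;\ \text{reversal not regular}].$$
By reversibility, the last term is at most
$$2\,\mathbb E[G^2p]+2\,\mathbb E\big(G(\mathbf X_0)-G(\mathbf X_t)\big)^2\le2\,\mathbb E[G^2p]+4tn.$$
Step 2 and the first claim give $\mathbb E[G^2p]\le C\alpha^2t^{-1}(n+\|G\|^2)$. Since $t=\alpha$, the lemma follows. □

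#### A.3.4 The Spectral Gap

*Proof of Theorem 4.* We proved $\lambda\le\lambda_*$ in Appendix A.3.1. Choose $G$ with $\mathbb EG=0$, $\|G\|=1$ and $\mathcal E(G)=\lambda$. Lemma 9 gives $\mathcal N_1\le\mathcal N\le2$. Let $r,\alpha,n$ be as in Appendix A.3.3, with $r$ chosen below.

Set $\chi=\min\{1,(2-H/r)_+\}$. Since $\mathbb E[\chi G]=-\mathbb E[(1-\chi)G]$, Lemma 11 gives
$$\mathrm{Var}(\chi G)\ge1-2\,\mathbb E[G^2\mathbf 1_{\{H\ge r\}}]\ge1-C\alpha(n+1).\tag{10}$$
Let $\chi_k$ be $\chi$ computed with $\xi_k$ replaced by $0$. Then $|\chi-\chi_k|\le|\xi_k|/r$, and both functions vanish when $H>3r$. Hence $\sum_k(\chi-\chi_k)^2\le\Gamma$. Write
$$\nabla_k(\chi G)=\chi_k\nabla_kG+e_k,\qquad e_k=\nabla_k\big((\chi-\chi_k)G\big).$$
By (8) and Lemma 11,
$$\sum_k\|\chi_k\nabla_kG\|^2\le n,\qquad\sum_k\|e_k\|^2\le3\alpha^2(n+1).\tag{11}$$

**Arbitrary $\varepsilon$.** The first inequality of (3), together with (10) and (11), gives
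$$1-C\alpha(n+1)\le2n+6\alpha^2(n+1).$$
Take $\alpha$ to be a small universal constant. Then $n\ge1/4$ and $r=\sqrt v/\alpha\le C(1+\varepsilon)$. Hence $\mathcal N\ge ce^{-C\varepsilon}$, and Lemma 9 yields
$$\lambda\ge ce^{-C\varepsilon}\lambda_*.\tag{12}$$

**Small $\varepsilon$.** Take $r=\varepsilon^{1/4}$. Then $\alpha\le2r\le1/4$ and $n\le\mathcal N+Cr$. By (11),
$$\sum_k\|\nabla_k(\chi G)\|^2\le\mathcal N+Cr.$$

Next consider $(\chi_k-\rho_k)^2/\rho_k$. By Lemma 10, it is at most $Cr^2$ where $\chi_k=1$, and at most $C$ where $\chi_k>0$. It equals $\rho_k\le1$ where $\chi_k=0$. Also $\mathbb P(\chi_k<1)\le\mathbb P(H>3r/4)\le C\alpha^2$. Its expectation is therefore at most $Cr^2$. It does not depend on $x_k$, so conditional Cauchy–Schwarz gives
$$\sum_k\big\|\mathbb E[(\chi_k-\rho_k)\nabla_kG\mid x_k]\big\|^2\le Cr^2\mathcal N.$$
Combining this with (11) and the triangle inequality,
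$$\sum_k\|\mathbb E[\nabla_k(\chi G)\mid x_k]\|^2\le\mathcal N_1+Cr.$$

The second inequality of (3), with (10) and Lemma 9, now gives
$$2-Cr\le\mathcal N+\mathcal N_1\le2e^\varepsilon(1+\kappa)^2\lambda/\lambda_*.$$
Since $\kappa\le6\sqrt v$, we obtain $\lambda\ge(1-C\varepsilon^{1/4})\lambda_*$. Use this bound when $\varepsilon$ is below a small universal constant, and use (12) otherwise. □

*Proof of Corollary 5.* We bound $\lambda_*$ by the usual decomposition for simulated tempering (cf. Ge et al., 2018). Let $\bar g_{k,i}$ be the $\pi_k$-mean of $g_k$ on $A_i$, and let $W_k=\sum_i\pi_k(A_i)\mathrm{Var}_{\pi_k}(g_k\mid A_i)$. Telescoping from level $k$ to level $K$ gives
$$\mathrm{Var}_{\pi_k}g_k\le W_k+\frac2\gamma\mathrm{Var}_{\pi_K}g_K+\frac{2K}\gamma\sum_{l<K}\sum_i\pi_l(A_i)(\bar g_{l,i}-\bar g_{l+1,i})^2.$$
Since $\pi_l\le e^\varepsilon\min\{\pi_l,\pi_{l+1}\}$, the inner sum is at most
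$$3e^\varepsilon\Big(W_l+W_{l+1}+\sum_x\min\{\pi_l,\pi_{l+1}\}(g_l-g_{l+1})^2\Big).$$
Moreover, $\sum_kW_k\le\mathcal D(g)/\lambda_{\rm in}$ and $\mathrm{Var}_{\pi_K}g_K\le\mathcal D(g)/\lambda_{\rm hot}$. Summing over $k$ yields
$$\mathcal V(g)\le\frac{21e^\varepsilon K^2\,\mathcal D(g)}{\gamma\min\{\lambda_{\rm in},\lambda_{\rm hot},a\}}.$$
Now apply Theorem 4. □

### A.4 Proofs Omitted in Section 4

*Proof of Theorem 6.* Proposition 1 gives $\mathrm{AVar}(f)\ge2\|f\|_*^2$ for every scheme. It remains to prove (2), because we may then let $a\to\infty$ and afterwards $K\to\infty$.

Write $\mathcal E_\theta=\sum_k\theta_k\mathcal E^{\beta_k}$. The function $2\pi(fh)-\mathcal E_\theta(h)$ is continuous, concave in $h$, and affine in $\theta$, which ranges over a compact simplex. The minimax theorem and (1) give
$$\min_\theta\sup_h\{2\pi(fh)-\mathcal E_\theta(h)\}=\sup_h\{2\pi(fh)-\max_k\mathcal E^{\beta_k}(h)\}\le e^\varepsilon\|f\|_*^2.$$
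Fix a minimizer $\theta$ and take $Q_k=\theta_kQ^{\beta_k}$. Then $\pi(fh)\le e^{\varepsilon/2}\|f\|_*\mathcal E_\theta(h)^{1/2}$ for all $h$.

Given $g=(g_k)$, let $k(x)$ maximize $\pi_k(x)$, and set $h(x)=g_{k(x)}(x)$. The map $k\mapsto\log\pi_k(x)$ is concave, so $\pi_l(x)\ge\pi_k(x)$ for $l$ between $k$ and $k(x)$. Telescoping and Cauchy–Schwarz give
$$\|h-g_k\|_{\pi_k}^2\le K\mathcal D(g)/a\qquad\text{for every }k.$$
Since $\mathcal E^\beta(\cdot)\le2R\|\cdot\|^2_{\pi_\beta}$, it follows that $\mathcal E_\theta(h)^{1/2}\le(1+\sqrt{2RK/a})\,\mathcal D(g)^{1/2}$. Therefore
$$\pi(fg_1)\le\Big[e^{\varepsilon/2}\big(1+\sqrt{2RK/a}\,\big)\|f\|_*+\sqrt{K/a}\,\|f\|_{L^2(\pi)}\Big]\mathcal D(g)^{1/2}.$$
So $C_f^*(0)$ is at most the square of the bracket, and Theorem 2 gives (2). □

*Proof of Corollary 7.* (i) The single chain has asymptotic variance $2\sup_g\{2\pi(fg)-\mathcal E^1(g)\}$. Up to additive constants, this supremum is attained only at $u$. The optimum over schemes is $2\sup_g\{2\pi(fg)-\max_\beta\mathcal E^\beta(g)\}$, which is also attained. The two values agree exactly when $\max_\beta\mathcal E^\beta(u)=\mathcal E^1(u)$.

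(ii) Take $g=\mathbf 1_A\min\{1,(U-u_0)/(u_1-u_0)\}$. An edge leaving $A$ ends in $\{U\le u_0\}$. Hence $|g(x)-g(y)|\le|U(x)-U(y)|/(u_1-u_0)$ on every edge. Also $\pi(fg)=\pi(g)\pi(A^c)$. Apply Proposition 1. □

*Proof of Theorem 8.* Write $J_\theta=\int I_\beta\,\theta(d\beta)$. The upper bound follows from Proposition 1 and the convexity of $J$.

For the lower bound, $I_\beta(\mu)$ is jointly continuous on a compact set, so we may assume that $\theta$ has finitely many atoms, say $m$. Use one moving replica for each atom, with the atom's mass as its update rate. Add the cold replica $x_1$ and further replicas $z_1,\dots,z_n$, all at $\beta=1$ with update rate zero. Apply classical adjacent swaps at rate $a$.

As $a\to\infty$, the minimizers defining $J(\mu)$ have a limit point $\zeta$ with cold marginal $\mu$. Its density with respect to $\Pi$ is symmetric, because $J(\mu)$ stays bounded by Proposition 1. Put $\widetilde I_k(\nu)=\mathcal E^{\beta_k}(\sqrt{\nu/\pi_{\beta_k}})$, which is convex in $\nu$. Dropping the swap term gives
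$$\lim_{a\to\infty}J(\mu)\ge\sum_k\theta_k\,\mathbb E_\zeta\widetilde I_k\big(\mathrm{law}(x_k\mid\text{all other replicas})\big)\ge\sum_k\theta_k\,\mathbb E_\zeta\widetilde I_k\big(\mathrm{law}(x_k\mid z)\big)\tag{13}$$
for any initial segment $z=(z_1,\dots,z_j)$.

We choose $j$ by the entropy-increment argument (Raghavendra & Tan, 2012). For a moving replica $k$, let $\zeta_k\propto e^{(1-\beta_k)U(x_k)}\zeta$. Under $\zeta_k$, the variables $x_k,x_1,z_1,\dots,z_n$ are exchangeable. The conditional mutual information of $x_k$ and $x_1$ given $z_1,\dots,z_j$ therefore equals that of $x_k$ and $z_{j+1}$. By the chain rule, these quantities sum over $0\le j<n$ to at most $\log|\mathcal X|$. Hence a single $j$ makes all $m$ of them at most $m\log|\mathcal X|/n$.

By Pinsker's inequality, the conditional $\zeta_k$-law of $(x_k,x_1)$ given $z$ is within expected total variation $o(1)$ of $\nu_k^z\otimes\nu_k^z$, where $\nu_k^z$ is their common conditional marginal. Here $n\to\infty$, and the error is uniform in $\zeta$. The tilt from $\zeta_k$ to $\zeta$ lies between $e^{-M}$ and $e^M$. So the conditional $\zeta$-law of the pair is within expected total variation $o(1)$ of $(\nu_k^z)^{\beta_k}\otimes\nu_k^z$.

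Let $\mu_z=\mathrm{law}_\zeta(x_1\mid z)$. It follows that $\mathrm{law}_\zeta(x_k\mid z)$ is within expected distance $o(1)$ of $(\mu_z)^{\beta_k}$. By uniform continuity, the right side of (13) is at least $\mathbb E_\zeta J_\theta(\mu_z)-o(1)$. Since $\mathbb E_\zeta\mu_z=\mu$, this is at least $\operatorname{conv}[J_\theta](\mu)-o(1)$. Let $n\to\infty$. □
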